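# Limits of the interacting particle system method with memorization for highly reliable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IPS+M method of Chraibi, Dutfoy, Galtier and Garnier estimates the failure probability of a piecewise deterministic Markov process (PDMP) by combining particle selection with memorization. We study how much can be gained by tuning it. We consider PDMPs with finitely many modes and bounded jump rates known up to constant factors, whose failure is governed by the entrance into critical modes and is not mainly due to failures on demand. The cost is the number of propagations needed to reach a fixed relative mean square error.

We prove an explicit, non-asymptotic lower bound on this cost. It holds for all potential functions, unbiased resampling rules, population sizes and adaptively chosen time steps. When there is no failure on demand, it is attained by a single particle, up to a constant independent of the nominal rates. For a system that needs $r\ge2$ component failures to fail, with failure rate $\varepsilon$ and repair rate $\mu\le 1$, the bound is $\varepsilon^{-1}\max(\varepsilon^{1/r},\mu^{1/(r-1)})$. For repair rates of order one, no algorithm that uses memorization as a black box improves on this order in the worst case.

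## 1. Introduction

Industrial systems whose physical variables interact with component failures and repairs are commonly modeled by piecewise deterministic Markov processes [3]. Their failure is rare, so its probability $p$ is costly to estimate by plain simulation. The interacting particle system (IPS) method [4] extends a sample of trajectories over successive time windows and replicates the promising ones in between. On a reliable system, however, almost all the copies of a trajectory receive the same extension.

The IPS+M method [1] addresses this with Labeau's memorization technique [7]. The most likely extension is computed together with its probability, and the random extensions are conditioned to avoid it. It is proved in [1] that, for given potential functions and a given grid, this never increases the asymptotic variance. Yet the experiments of [1], with $10^5$ particles and 5 or 10 windows, show little or no gain in efficiency over Monte Carlo. The authors suggest that better potential functions could help. One could also change the resampling rule, the population size or the grid. We determine the limit of all these changes taken together.

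The closest earlier bounds take the time steps as given. The potentials minimizing the asymptotic variance of the IPS on a given grid are found in [2]. Webber, Aristoff and Simpson [13] give a sharp lower bound on the long-time variance of weighted ensemble for a given transition kernel. Gupta and Juneja [6] optimize the particle counts of a splitting tree along a given partition. These works do not treat memorization. Nor do they treat windows chosen during the run, for which a variance bound alone is not enough: short memorized windows create very little variance, but particles must still be carried through all of them.

Our main result is a quantity $C^\star$, computed from the nominal jump rates, which bounds the cost of every such scheme from below under assumptions (H1)–(H3) of Section 2. Without failures on demand it is the optimal cost, up to constants that depend only on the number of modes and on the constant in those assumptions. For $r$-fold redundancy, where $p$ is of order $\varepsilon^r$,

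$$C^\star=\frac1\varepsilon\max\big(\varepsilon^{1/r},\ \mu^{1/(r-1)}\big).$$

In that case the optimum is reached by the unmodified IPS+M algorithm with one particle and $\lceil C^\star\rceil$ windows. Any scheme without memorization costs at least of order $\varepsilon^{-2}$.

A heuristic explains the exponent. The first conditioned extension over a window $\Delta$ has weight about $\varepsilon\Delta$, and it occasionally contains all $r$ failures. Over $1/\Delta$ windows these bursts add $\varepsilon^{1-r}\Delta^r$ to the relative variance. This becomes bounded when $1/\Delta=\varepsilon^{-(1-1/r)}$.

The lower bound uses the martingale and Cauchy–Schwarz arguments familiar from [2, 13]. We add a bound on the cost of carrying particles, derived from the classical energy inequality for increasing processes [5]. The upper bound approximates failure probabilities by most likely paths, an idea from importance sampling [8, 11].

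Importance sampling itself lies outside our class. Forcing with failure biasing [9] achieves bounded relative error over short horizons for highly reliable Markov chains [10], but it acts at each jump and changes the jump kernel. We show that part of $C^\star$ is unavoidable for any algorithm that accesses the dynamics only through plain and memorized simulation.

Section 2 introduces the model and $C^\star$, and Section 3 the class of schemes. The lower bound is proved in Section 4 and matched in Section 5. Section 6 treats black-box algorithms. Section 7 applies the results to redundant systems and to the test cases of [1].

## 2. A model of the system with small jump rates

### 2.1 The model

Time is rescaled so that the observation interval is $[0,1]$. The state $Z_t=(X_t,M_t)$ is a non-explosive PDMP started from a fixed state in mode $m_0$. The mode $M_t$ lies in a set $\mathbb M$ of $L$ elements and describes the damage, for instance which components are failed. The On/Off statuses are included in $X_t$.

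A spontaneous jump changes the mode, and the jumps from $m$ to $m'$ have total rate $\lambda_{m\to m'}(x)$. A jump at a boundary has one intended arrival state, which keeps the mode. Any other outcome is a *failure on demand*. A *deviation* is a spontaneous jump or a failure on demand.

Let $\mathbb F\subset\mathbb M\setminus\{m_0\}$ be a set of critical modes, with hitting time $\sigma$. Let $\mathscr D$ be the set of failing trajectories and $p=\mathbb P(\mathscr D)$. For a trajectory $\mathbf z$ of length $t$, let $\mathbb P_{\mathbf z}$ be the law of its continuation, and put

$$h(\mathbf z)=\mathbb P_{\mathbf z}(\mathscr D),\qquad H_t=h(\mathbf Z_t).$$

Then $H$ is a bounded martingale. We write $m(\mathbf z)$ for the mode at time $t\wedge\sigma$, and $\omega(\mathbf z)$ for the sequence of modes visited up to that time.

Fix $K\ge1$ and put $\Lambda=KL$. We assume the following.

**(H1)** There are nominal rates $\ell(m,m')\in[0,1]$, with $\ell(m,m)=0$, such that for all $x$
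$$K^{-1}\ell(m,m')\le\lambda_{m\to m'}(x)\le K\ell(m,m').$$

**(H2)** $\mathscr D\subset\{\sigma\le1\}$. Moreover $h(\mathbf z)\ge1/K$ whenever $\mathbf z$ first enters $\mathbb F$ at its final time $t\le1/2$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $K$ and $L$. In particular they are uniform in the nominal rates, which may have any number of different scales.

### 2.2 Paths of modes and the quantity $C^\star$

A *path* of length $|\omega|=j\ge0$ is a sequence $\omega=(m^0,\dots,m^j)$ of modes, all non-critical except possibly the last, with

$$\ell(\omega):=\prod_{i=1}^j\ell(m^{i-1},m^i)>0.$$

It is *simple* if no mode is repeated. We define:

- $v(m)$, the largest $\ell(\omega)$ over paths from $m$ to $\mathbb F$, which we assume positive, and $v_0=v(m_0)$;
- $\pi(m)$, the largest $\ell(\omega)$ over paths from $m_0$ to $m$, or $0$ if there is none;
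- $q(m)=\max_{m'}\ell(m,m')$ and $\rho(m)=\pi(m)v(m)/v_0$.

Thus $v=1$ on $\mathbb F$, and every path $\beta$ from $m$ to $m'$ satisfies

$$\ell(\beta)\,v(m')\le v(m).\tag{1}$$

For such a path with $|\beta|\ge1$, put

$$a(\beta)=\frac{q(m)\,\ell(\beta)\,v(m')^2}{v(m)^2}.$$

Finally, let

$$c(m)=\max\Big\{1,\ \max_{\beta\text{ from }m}a(\beta)^{1/|\beta|}\Big\},\qquad C^\star=\max_{m\notin\mathbb F}\rho(m)^2c(m),\tag{2}$$

with $c=1$ on $\mathbb F$. Since $\rho(m_0)=1$, we have $C^\star\ge1$. Simple paths suffice in all these maxima: erasing a loop shortens a path without decreasing $\ell$, and a closed path has $a\le1$.

Our last assumption says that failures on demand do not predominate.

**(H3)** Along any piece of trajectory without deviation, the product of the probabilities of the intended boundary arrivals is at least $1/K$. Moreover $p\le e^{\Lambda}v_0$.

### 2.3 Elementary estimates

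Let $\mathbf z$ have length $t$, let $\omega$ be a path of length $j$ from $m(\mathbf z)\notin\mathbb F$, and let $0<\Delta\le1-t$. Denote by $E_{\omega,\Delta}$ the event that the next $j$ deviations are spontaneous jumps that follow $\omega$ and occur by time $t+\Delta$. Let $E^0_{\omega,\Delta}$ require in addition that there is no other deviation by that time.

**Lemma 1.** *Assume (H1) and (H2). If there is no failure on demand, then (H3) holds. Under (H3),*

$$e^{-\Lambda}K^{-2j-1}\ell(\omega)\frac{\Delta^j}{j!}\le\mathbb P_{\mathbf z}(E^0_{\omega,\Delta})\le\mathbb P_{\mathbf z}(E_{\omega,\Delta})\le K^j\ell(\omega)\frac{\Delta^j}{j!},\tag{3}$$

*and there is $b_0=b_0(K,L)>0$ such that*

$$h(\mathbf z)\ge b_0\,v(m(\mathbf z))\tag{4}$$

*whenever $\mathbf z$ has length at most $1/4$ and has not visited $\mathbb F$ before its final time. In particular $p\asymp v_0$.*

*Proof.* Integrate the density of the $j$ jump times over a simplex of volume $\Delta^j/j!$. The product of the rates lies between $K^{-j}\ell(\omega)$ and $K^j\ell(\omega)$. The survival factor lies in $[e^{-\Lambda},1]$. The boundary jumps contribute a factor in $[1/K,1]$ on each of the $j+1$ pieces. This proves (3), using only the first part of (H3).

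For (4), apply (3) with $\Delta=1/4$ to a simple path attaining $v(m(\mathbf z))$, and then use (H2). If $\mathbf z$ has just entered $\mathbb F$, use (H2) directly.

Without failures on demand, the first part of (H3) is trivial, and a failing trajectory follows some path from $m_0$ to $\mathbb F$. There are at most $L^j$ such paths of length $j$. So (3) gives $p\le v_0\sum_j\Lambda^j/j!=e^\Lambda v_0$. ∎

## 3. The IPS+M method and its variants

### 3.1 Selection and propagation

For a trajectory $\mathbf z$ of length $t$ and a window $\Delta\in(0,1-t]$, let $J$ be the event that a deviation occurs in $(t,t+\Delta]$, and let $\theta=\mathbb P_{\mathbf z}(J)$. The *preponderant extension* $\mathbf a$ is the extension without deviation. Memorization provides $\mathbf a$, $\theta$, and a sample $\mathbf Y$ of $\mathbf Z_{t+\Delta}$ conditioned on $J$.

A *scheme* maintains a finite population of trajectories with positive weights, possibly of different lengths. It starts with the initial state and weight $1$. At each stage it performs one of three operations.

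1. **Selection.** The population is replaced by weighted copies of its members. The conditional expectation of the total weight of each trajectory with $h>0$ must be preserved.
2. **Plain propagation.** A particle $(\mathbf z,w)$ and a window $\Delta$ are chosen. The trajectory is extended according to $\mathbb P_{\mathbf z}$ and keeps its weight.
3. **Memorized propagation.** A particle $(\mathbf z,w)$ and a window $\Delta$ are chosen. The particle is replaced by $(\mathbf a,w(1-\theta))$ and $(\mathbf Y,w\theta)$. A particle of weight zero is dropped.

All choices may depend on the past of the run, on extra randomness, and on complete knowledge of the system, including $h$. A window is chosen before its extension is drawn, and the extension is not shortened afterwards.

The scheme must stop almost surely, with all remaining trajectories of length $1$. It returns $\hat p=\sum w\,\mathbf 1_{\mathscr D}(\mathbf z)$. We require $\mathbb E\hat p=p$, which is automatic when the number of stages is bounded. The cost $C$ is the number of propagations. Selections are free.

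The IPS+M algorithm with $N$ particles, $n$ windows and positive potentials $G_k$ is a scheme of cost $nN$. Indeed, in the notation of [1], give the $j$-th trajectory at step $k$ the weight

$$w=W_k^j\prod_{s<k}\frac{\eta_s^{N_s}(G_s)}{G_s(\mathbf Z^j_{\tau_s})}.$$

Resampling preserves these weights in expectation. Each selected copy then undergoes a memorized propagation, and merging the identical preponderant extensions of a cluster is a selection. The IPS is also a scheme, as are the variants with residual, stratified or adaptive resampling.

### 3.2 The efficiency criterion

We measure a scheme by its work-normalized second moment

$$\mathcal W=\mathbb E[C]\,\frac{\mathbb E[\hat p^2]}{p^2}.$$

A scheme with relative root mean square error at most $1$ has expected cost at least $\mathcal W/2$. Conversely, averaging independent runs gives relative error at most $\delta\le1$ at expected cost at most $2\mathcal W/\delta^2$. The infimum of $\mathcal W$ is therefore the order of the cost of any fixed relative accuracy.

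## 4. A lower bound for all schemes

### 4.1 The cost of carrying the particles

A propagation of a particle of weight $w$ changes $\sum w\,h(\mathbf z)$ by a centered amount of variance $w^2s^2$, where

$$s^2=\operatorname{Var}_{\mathbf z}(H_{t+\Delta})\ \ \text{(plain)},\qquad s^2=\theta^2\operatorname{Var}_{\mathbf z}(H_{t+\Delta}\mid J)\ \ \text{(memorized)}.$$

The next theorem charges each propagation a further $\Delta h(\mathbf z)^2$, however small its variance is. It does not need (H1)–(H3).

**Theorem 1.** *Let $f$ be a measurable function of trajectories with $0\le f\le h$. Put*

$$I=\mathbb E\int_0^1f(\mathbf Z_u)\,du,\qquad o(\mathbf z,\Delta)=\mathbb E_{\mathbf z}\int_t^{t+\Delta}f(\mathbf Z_u)\,du.$$

*Suppose that, for some $\kappa>0$, every propagation made by a scheme satisfies*

$$s^2+\Delta h(\mathbf z)^2\ge\kappa\,o(\mathbf z,\Delta)^2.$$

*Then $\mathbb E[C]\,\mathbb E[\hat p^2]\ge\kappa I^2/3$.*

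*Proof.* We may assume that $I>0$ and that $\mathbb E[C]$ and $\mathbb E[\hat p^2]$ are finite. Let $\mathcal G_{k-1}$ contain the first $k-1$ stages and the choices made for stage $k$. If stage $k$ is a propagation, write $w_k,\Delta_k,h_k,s_k,o_k$ for its parameters. Otherwise, and after the end of the run, set them to zero. They are $\mathcal G_{k-1}$-measurable.

*Step 1: the variance.* Let $\hat p_k=\sum w\,h(\mathbf z)$, summed over the population after stage $k$. This nonnegative martingale is eventually equal to $\hat p$ and has the same mean. By Scheffé's lemma, $\hat p_k=\mathbb E[\hat p\mid\mathcal G_k]$. Orthogonality of its increments gives

$$\mathbb E\sum_kw_k^2s_k^2\le\mathbb E[\hat p^2].\tag{5}$$

*Step 2: the windows cover the time interval.* Put $R(\mathbf z)=\mathbb E_{\mathbf z}\int_t^1f(\mathbf Z_u)\,du$, so that $R\le h$. Let $R_k=\sum w\,R(\mathbf z)$ after stage $k$. Since $R(\mathbf z)=o(\mathbf z,\Delta)+\mathbb E_{\mathbf z}R(\mathbf Z_{t+\Delta})$, the process

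$$\sum_{i\le k}w_io_i+R_k\tag{6}$$

is a martingale of mean $I$. We have $R_k\le\hat p_k$, and $R_k=0$ once the run has ended. Uniform integrability gives $\mathbb ER_k\to0$, so

$$\mathbb E\sum_kw_ko_k=I.\tag{7}$$

*Step 3: the energy inequality.* Put $\alpha_k=w_kh_k\Delta_k\le\hat p_{k-1}$. The martingale (6) for the choice $f=h$ shows that

$$\mathbb E\Big[\sum_{i=k}^n\alpha_i\ \Big|\ \mathcal G_{k-1}\Big]\le\hat p_{k-1}.$$

Let $A_n=\sum_{k\le n}\alpha_k$ and $S_n=\mathbb E\sum_{k\le n}\alpha_k\hat p_{k-1}<\infty$. Then

$$\mathbb E[A_n^2]\le2\,\mathbb E\sum_{k\le n}\alpha_k\sum_{i=k}^n\alpha_i\le2S_n.$$

By Step 1, $S_n=\mathbb E[A_n\hat p]$. Hence $S_n^2\le2S_n\mathbb E[\hat p^2]$, that is, $S_n\le2\mathbb E[\hat p^2]$. As $w_kh_k\le\hat p_{k-1}$, we obtain

$$\mathbb E\sum_kw_k^2\Delta_kh_k^2\le2\,\mathbb E[\hat p^2].\tag{8}$$

*Step 4.* The sum in (7) has at most $C$ nonzero terms. The Cauchy–Schwarz inequality, the hypothesis, (5) and (8) give

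$$\kappa I^2\le\mathbb E[C]\ \mathbb E\sum_k\kappa\,w_k^2o_k^2\le3\,\mathbb E[C]\,\mathbb E[\hat p^2].\qquad∎$$

### 4.2 Several jumps in one window

**Theorem 2.** *Under (H1)–(H3), every scheme satisfies $\mathcal W\gtrsim C^\star$.*

*Proof.* Fix $m\notin\mathbb F$ with $\pi(m)>0$, and a simple path $\omega^*$ from $m_0$ to $m$ with $\ell(\omega^*)=\pi(m)$. Fix also a simple path $\beta$ of length $j\ge1$ from $m$ to some mode $m'$.

Let $f=b_0v(m)$ on the trajectories of length at most $1/8$ that have no failure on demand and satisfy $\omega(\mathbf z)=\omega^*$. Let $f=0$ elsewhere. By (4) we have $f\le h$, and by (3)

$$I\gtrsim\pi(m)v(m).\tag{9}$$

Consider a propagation with $o(\mathbf z,\Delta)>0$. It need not start in mode $m$, because the extension may pass through $m$ inside the window. However, we must have $t<1/8$, and $\omega(\mathbf z)$ must be an initial segment of $\omega^*$. Put $m_1=m(\mathbf z)$. Let $\omega'$ be the rest of $\omega^*$, from $m_1$ to $m$, and let $d\ge0$ be its length. By (3),

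$$o(\mathbf z,\Delta)\lesssim v(m)\,\ell(\omega')\,\Delta^{d+1}.\tag{10}$$

Let $E=E_{\omega'\beta,\Delta/8}\subset J$, where $\omega'\beta$ is the concatenated path, and let $b=b_0v(m')$. On $E$ the last prescribed jump occurs by time $1/4$. Optional stopping at that jump and (4) give $\mathbb E_{\mathbf z}[H_{t+\Delta}\mid E]\ge b$. We claim that

$$\theta\,\mathbb P_{\mathbf z}(E)\,b^2\le4s^2+2h(\mathbf z)\,\mathbb P_{\mathbf z}(E)\,b.\tag{11}$$

For a memorized propagation, let $\bar h=\mathbb E_{\mathbf z}[H_{t+\Delta}\mid J]\le h(\mathbf z)/\theta$. If $\bar h\le b/2$, Jensen's inequality gives

$$s^2=\theta\,\mathbb E_{\mathbf z}\big[(H_{t+\Delta}-\bar h)^2;J\big]\ge\theta\,\mathbb P_{\mathbf z}(E)\,b^2/4.$$

Otherwise $\theta b\le2h(\mathbf z)$. In both cases (11) follows. For a plain propagation, repeat the argument with the whole space in place of $J$. This gives (11) with $1$ in place of $\theta$, which is stronger.

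By (3), (1) and (4),

$$\mathbb P_{\mathbf z}(E)\,b\lesssim\Delta\,\ell(\omega'\beta)v(m')\le\Delta\,v(m_1)\lesssim\Delta\,h(\mathbf z).$$

So the right side of (11) is $\lesssim s^2+\Delta h(\mathbf z)^2$. On the left side, use (3) and

$$\theta\ge1-e^{-q(m_1)\Delta/K}\gtrsim q(m_1)\Delta.$$

Together with (4), this yields

$$s^2+\Delta h(\mathbf z)^2\gtrsim q(m_1)\,\ell(\omega')\ell(\beta)\,v(m')^2\Delta^{d+j+1}+\Delta\,v(m_1)^2.$$

By (1), $v(m_1)\ge\ell(\omega')v(m)$. We also have $q(m_1)\ge\ell(\omega')q(m)$. This is an equality if $d=0$, and otherwise it follows from $\ell(\omega')\le q(m_1)$ and $q(m)\le1$. Using $\Delta\le1$ and (10), we conclude that

$$s^2+\Delta h(\mathbf z)^2\gtrsim\Big(a(\beta)\Delta^{j-1}+\frac1\Delta\Big)\,o(\mathbf z,\Delta)^2.\tag{12}$$

The bracket is at least $1$. It is also at least $a(\beta)^{1/j}$: use its second term if $\Delta\le a(\beta)^{-1/j}$, and its first term otherwise. Theorem 1, (9) and $p\lesssim v_0$ now give

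$$\mathcal W\gtrsim\rho(m)^2\max\big(1,a(\beta)^{1/j}\big).$$

It remains to maximize over $\beta$ and $m$. ∎

## 5. A single particle attains the bound

### 5.1 The algorithm

Let $U$ be a positive function of trajectories. From a single particle $(\mathbf z,w)$, perform a memorized propagation and put

$$S=(1-\theta)U(\mathbf a)+\theta U(\mathbf Y).$$

Keep $\mathbf Y$ with probability $\theta U(\mathbf Y)/S$, and keep $\mathbf a$ otherwise. Give the retained trajectory $\mathbf z'$ the weight $wS/U(\mathbf z')$. Repeat until time $1$.

On a regular grid this is the IPS+M algorithm with $N=1$, $G_0=1$ and $G_k=U(\mathbf z_{\tau_k})/U(\mathbf z_{\tau_{k-1}})$. The estimator of [1] omits the last selection, which can only decrease the second moment.

### 5.2 Its second moment and its cost

**Theorem 3.** *Assume (H1) and (H2), and that there is no failure on demand.*

*(i) With $U(\mathbf z)=v(m(\mathbf z))$ and a regular grid of $n\ge\max_mc(m)$ windows, we have $\mathbb E[\hat p^2]\lesssim p^2$ and $C=n$.*

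*(ii) With $U(\mathbf z)=\ell(\omega(\mathbf z))\,v(m(\mathbf z))^2$ and windows $\Delta=\min\{1/c(m(\mathbf z)),\,1-t\}$, we have $\mathbb E[\hat p^2]\lesssim p^2$ and $\mathbb E[C]\lesssim C^\star$.*

*Consequently $\inf\mathcal W\asymp C^\star$, where the infimum is over all schemes.*

*Proof.* In both cases the number of stages is bounded, $U(\mathbf a)=U(\mathbf z)$, and $\Delta\,c(m(\mathbf z))\le1$.

*The second moment.* Consider a step from $m=m(\mathbf z)\notin\mathbb F$. Let $\beta$ be the path followed by the extension during the window, stopped on entering $\mathbb F$. Put

$$y=\frac{v(m(\mathbf Y))}{v(m)},\qquad u=\frac{U(\mathbf Y)}{U(\mathbf z)}.$$

Both are functions of $\beta$, with $u=y$ in case (i) and $u=\ell(\beta)y^2$ in case (ii). By (3), every function $\varphi\ge0$ of $\beta$ satisfies

$$\mathbb E_{\mathbf z}[\varphi;J]\le\sum_{j\ge1}\frac{(\Lambda\Delta)^j}{j!}\max_{|\beta|=j}\ell(\beta)\varphi(\beta).\tag{13}$$

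In conditional expectation, the step multiplies $w^2v(m(\mathbf z))^2$ by

$$\mathbb E_{\mathbf z}\Big[(1-\theta+\theta u)\Big(1-\theta+\theta\frac{y^2}u\Big)\ \Big|\ J\Big]\le1+\mathbb E_{\mathbf z}[u;J]+\mathbb E_{\mathbf z}\Big[\frac{y^2}u;J\Big]+\theta\,\mathbb E_{\mathbf z}[y^2;J].$$

By (1), $\ell(\beta)y\le1$. So in both cases $\ell(\beta)u\le1$ and $\ell(\beta)y^2/u\le1$. By (13), each of the two middle terms is at most $e^{\Lambda\Delta}-1$.

For the last term we have $\theta\le\Lambda q(m)\Delta$ and $q(m)\ell(\beta)y^2=a(\beta)\le c(m)^{|\beta|}$. Hence

$$\theta\,\mathbb E_{\mathbf z}[y^2;J]\le\Lambda\Delta\sum_{j\ge1}\frac{(\Lambda\Delta\,c(m))^j}{j!}\le\Lambda e^\Lambda\Delta.$$

The multiplier is therefore at most $e^{A\Delta}$, with $A=A(K,L)$. Once $\mathbb F$ has been visited, $U$, $w$ and $v(m(\mathbf z))$ no longer change.

Thus $e^{-At}w^2v(m(\mathbf z))^2$ is a supermartingale along the steps. By (H2), $v(m(\mathbf z))=1$ on $\mathscr D$. It follows that $\mathbb E[\hat p^2]\le e^Av_0^2\lesssim p^2$.

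*The cost in case (ii).* Put

$$g(\mathbf z)=\Big(\frac{v_0}{\ell(\omega(\mathbf z))\,v(m(\mathbf z))}\Big)^2.$$

Initially $g=1$. We always have $g\ge1$, and $g\ge\rho(m(\mathbf z))^{-2}$ before $\sigma$. So (2) gives $c(m(\mathbf z))\le C^\star g(\mathbf z)$.

In a step from a non-critical mode, $1-\theta\ge e^{-\Lambda}$, so $\mathbf Y$ is kept with probability at most $e^\Lambda\theta u$. If it is kept, $g$ is multiplied by $(\ell(\beta)y)^{-2}$. Otherwise $g$ is unchanged. By (13), the expected multiplier is at most

$$1+e^\Lambda\,\mathbb E_{\mathbf z}[1/\ell(\beta);J]\le e^{A\Delta},$$

after increasing $A$. Once $\mathbb F$ has been visited, $g$ is constant.

Let step $i$ start at time $t_i$ with value $g_i$ and use the window $\Delta_i$. The last bound shows that

$$\sum_{i<k}\Delta_ig_i+(1-t_k)\,e^{A(1-t_k)}g_k$$

is a supermartingale. Hence $\mathbb E\sum_i\Delta_ig_i\le e^A$. Every window except possibly the last has length $1/c(m(\mathbf z))$, so

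$$\mathbb E[C]\le1+C^\star\,\mathbb E\sum_i\Delta_ig_i\lesssim C^\star.$$

The final assertion follows from (ii), Lemma 1 and Theorem 2. ∎

## 6. Memorization as a black box

One could leave the class of Section 3, for example by cutting an extension at its first jump, using signed weights, or accepting a bias. Part of the lower bound survives all such changes.

A *black-box algorithm* makes adaptive calls to a simulator. Each call specifies a trajectory and a window, and returns either a plain extension or the triple $(\mathbf a,\theta,\mathbf Y)$. The algorithm may process the answers in any way. It may know the nominal rates, but it learns about the actual rates only through the calls.

Define

$$C^\flat=\max\frac{q(m)}{\ell(m,m')},$$

where $(m,m')$ ranges over the transitions of the simple paths $\omega$ from $m_0$ to $\mathbb F$ with $\ell(\omega)=v_0$. For such a transition $\rho(m)=1$ and $a((m,m'))=q(m)/\ell(m,m')$. Hence $C^\flat\le C^\star$.

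**Theorem 4.** *There is $A=A(K,L)$ with the following property. Consider a system satisfying (H1)–(H3) with $C^\flat\ge A$. There is a second system, satisfying (H1)–(H3) with the same nominal rates and with $A$ in place of $K$, such that the following holds. If a black-box algorithm estimates the failure probability within a factor $2$, with probability at least $3/4$, on each of the two systems, then its expected number of calls on the first is at least $C^\flat/A$.*

*Proof.* We use the two-point method [12], with a perturbation that leaves $\theta$ unchanged.

Let the transition $(m,m')$ of the path $\omega$ attain $C^\flat$, and let $m''\ne m'$ attain $q(m)$. Write $\lambda_1$ and $\lambda_2$ for the actual rates from $m$ to $m'$ and to $m''$. For a constant $B\ge2$, replace them by

$$\lambda_1'=B\lambda_1,\qquad\lambda_2'=\lambda_2-(B-1)\lambda_1.$$

Do this only during the first stay in $m$, and only before $\sigma$. A flag added to $X_t$ keeps the process Markovian. Everything else is unchanged, including the law of the arrival state given its mode.

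If $C^\flat\ge2BK^2$, then $B\lambda_1\le\lambda_2/2$, so the new rates satisfy (H1) with constant $BK$. The likelihood ratio of the second system to the first is at most $B$. Its failure probability therefore satisfies $p'\le Bp$, and (H2) and (H3) hold for $A$ large enough.

On $E_{\omega,1/2}$ the likelihood ratio equals $B$. By (3) and (H2), $p'\gtrsim Bv_0\gtrsim Bp$. Fix $B=B(K,L)$ so that $p'>4p$.

The total jump rate $\lambda$ is the same in both systems, and so are $\mathbf a$ and $\theta$. An extension contains at most one jump affected by the perturbation. Given the trajectory up to that jump, the relative entropy between the two laws of its arrival is

$$-\frac{\lambda_1}\lambda\log B+\frac{\lambda_2}\lambda\log\frac{\lambda_2}{\lambda_2'}\le\frac{2B\lambda_1}\lambda\le\frac{2BK^2}{C^\flat}.$$

Here we used $-\log(1-x)\le2x$ on $[0,1/2]$. Conditioning on $J$ does not alter these arrival laws, because the occurrence of the jump already implies $J$. The same bound therefore holds for the answer to any call.

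By the chain rule, the relative entropy between the two laws of the whole run is at most $2BK^2\,\mathbb E[C]/C^\flat$, where $C$ counts the calls. The event that the output is at most $2p$ has probability at least $3/4$ in the first system and at most $1/4$ in the second. So this relative entropy is at least $\frac12\log3$, which proves the claim. ∎

## 7. Illustrations

### 7.1 A redundant system with repairs

Let the mode count the failed components, with $\mathbb M=\{0,\dots,r\}$, $m_0=0$, $\mathbb F=\{r\}$ and $r\ge2$. The nominal rates are

$$\ell(i,i+1)=\varepsilon\in(0,1],\qquad\ell(i,i-1)=\mu\in[0,1],$$

and all others are zero. Under (H1)–(H3) we have $p\asymp\varepsilon^r$, so plain Monte Carlo has $\mathcal W\asymp\varepsilon^{-r}$.

**Theorem 5.** *For this system,*

$$C^\star=\varepsilon^{-1}\max\big(\varepsilon^{1/r},\mu^{1/(r-1)}\big),\qquad C^\flat=\max(1,\mu/\varepsilon).$$

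*Under (H1)–(H3), the following hold.*

*(i) Every scheme has $\mathcal W\gtrsim C^\star$. If there is no failure on demand, the IPS+M algorithm with $N=1$, $n=\lceil C^\star\rceil$ and $U(\mathbf z)=\varepsilon^{r-m(\mathbf z)}$ has $\mathcal W\lesssim C^\star$.*

*(ii) Every scheme that uses only plain propagations has $\mathcal W\gtrsim\varepsilon^{-2}$.*

*(iii) Every scheme whose windows all have length $1/n$ has $\mathcal W\gtrsim n+(n\varepsilon)^{1-r}$.*

*Proof.* We have $v(i)=\varepsilon^{r-i}$ and $\pi(i)=\varepsilon^i$, so $\rho\equiv1$. Also $q(0)=\varepsilon$, and $q(i)=\max(\varepsilon,\mu)$ for $0<i<r$. This gives $C^\flat$.

Simple paths are monotone. A descending path has $a\le1$. The ascending path of length $j\le r-i$ from $i$ has $a=q(i)\varepsilon^{-j}$. Hence $c(i)=q(i)^{1/(r-i)}/\varepsilon$, which gives $C^\star$. Part (i) follows from Theorems 2 and 3(i).

For (ii), take $m=0$ and $\beta=(0,1,2)$ in the proof of Theorem 2. Then $d=0$ and $o\lesssim\Delta\varepsilon^r$. Inequality (11), with $1$ in place of $\theta$, gives

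$$s^2+\Delta h^2\gtrsim(\varepsilon\Delta)^2\varepsilon^{2r-4}\gtrsim\varepsilon^{-2}o^2.$$

For (iii), use (12) with $m=0$, $\beta=(0,\dots,r)$ and $\Delta=1/n$. In both cases Theorem 1 and (9) conclude. ∎

Suppose there is no failure on demand. When repairs are as slow as failures, the optimal cost is of order $\varepsilon^{-(1-1/r)}$. By (iii), a regular grid attains it only if its number of windows is of that same order. When $\mu=1$, we have $C^\star=C^\flat=1/\varepsilon$. The algorithm in (i) is tuned from the nominal rates alone, so by Theorem 4 its worst-case order is then optimal among all black-box algorithms.

### 7.2 A common-cause failure

Add a direct transition with $\ell(0,r)=\varepsilon^r$, and suppose there is no failure on demand. We still have $p\asymp\varepsilon^r$. But now $a((0,r))=\varepsilon^{1-r}$, so every scheme has $\mathcal W\gtrsim\varepsilon^{1-r}$.

One memorized propagation over $[0,1]$ returns $\hat p=\theta\,\mathbf 1_{\mathscr D}(\mathbf Y)$ and has $\mathcal W=\theta/p\asymp\varepsilon^{1-r}$. On this system, no selection rule and no subdivision of time improves on that order.

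### 7.3 The dam and the heated room

In the two test systems of [1], multiply the failure rates and the probability of failure on demand by $\varepsilon\to0$, and keep the other parameters fixed. Taking the number of failed components as the mode gives the setting of Section 7.1 with $r=2$ and $\mu=1$.

The dam has no failure on demand. Its reservoir fills only when both valves are stuck, and then within a fifth of the observation time. So (H1)–(H3) hold.

For the heated room we assume that one heater keeps the temperature positive, that the unheated room cools below zero within half the observation time, and that the unscaled failure rates lie between two positive constants. This gives (H1) and (H2). A piece of trajectory without deviation meets a bounded number of demands. Hence a first component failure has probability $O(\varepsilon)$. A second one, separated from the first by at most one repair, has conditional probability $O(\varepsilon)$. This gives (H3).

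For both systems, Theorems 2 and 4 give lower bounds of order $1/\varepsilon$. One memorized propagation over the whole interval has $\mathcal W=\theta/p\asymp1/\varepsilon$. Better potential functions may improve the constant on these examples, but they cannot improve this order.

## 8. Conclusion

Under (H1)–(H3), no choice of potentials, resampling rule, population size or time windows brings the cost of the IPS+M method below the order $C^\star$. Without failures on demand, a single particle on suitably short windows attains this order. The bound balances two effects: long windows occasionally contain several failures, while short windows require many propagations.

Three questions remain. Our constants are not optimized and may grow quickly with the number of modes. The bounds match at fixed relative accuracy, and we have not determined the joint dependence on the rates and on an accuracy tending to zero. Finally, with failures on demand we have only a lower bound in general.
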